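# A Short Convergence Proof for the Inertial Subgradient Extragradient Algorithm for Bilevel Systems of Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the strong convergence theorem of Plubtieng and Yuying for bilevel systems of equilibrium problems in real Hilbert spaces. Besides the usual convexity and semicontinuity, the setting has pseudomonotone, Lipschitz-type lower-level bifunctions and a strongly monotone upper-level bifunction with Lipschitz diagonal subdifferential. One inequality shows that every late step of the algorithm either contracts towards the solution or lands close to it. No preliminary bound on the iterates and no lemma on non-monotone real sequences is needed. We make two tacit requirements explicit: the auxiliary half-spaces contain the feasible set, and the upper-level subgradients grow at most linearly outside that set. Examples show that neither can be omitted. The proof also removes the joint weak continuity assumption and the upper bound on the upper-level step parameter.

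**Keywords:** bilevel system of equilibrium problems; subgradient extragradient algorithm; hybrid steepest descent; strong convergence

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $I=\{1,\dots,N\}$. Consider bifunctions $f,g_i:H\times H\to\mathbb R$, $i\in I$, that vanish on the diagonal, and put
$$SEP(g_i,C)=\{x\in C: g_i(x,y)\ge0\ \text{ for all } y\in C\}.$$
The bilevel system of equilibrium problems is the following:
$$\text{Find } p\in\Omega=\bigcap_{i\in I}SEP(g_i,C)\ \text{ with }\ f(p,q)\ge0\ \text{ for all } q\in\Omega. \tag{1}$$

For $N=1$, the problem goes back to Chadli, Chbani and Riahi [1] and to Moudafi [2]. A standard tool for the lower level is the extragradient method [3], which solves two convex programs over $C$ per iteration. Its subgradient variant solves the second program over a half-space [4,5]. To treat the upper level, one follows the resulting point $z_n$ by a hybrid steepest descent step (see [6,7]):
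$$x_{n+1}=z_n-\alpha_n\gamma v_n,\qquad v_n\in\partial_2f(z_n,z_n). \tag{2}$$

Plubtieng and Yuying [8] combined these steps with inertia and self-adaptive step sizes in their MISE Algorithm. Their Theorem 1 states that it converges strongly to the solution of (1). The proof quotes a contraction estimate for (2), bounds the iterates by induction, and derives two recursions for the squared error. It then proves asymptotic regularity along subsequences and applies a lemma on real sequences, in the form due to Saejung and Yotkaew [9].

The shortest arguments known to us for iterations of this kind share that outline. They first prove boundedness, and then handle the non-monotonicity of the error through Maingé's lemma [10,11] or a relative of it [9,12]. See [13,14] for general convergence theorems, and [15, Lemma 3.1] for a recent lemma of this type.

The purpose of this paper is a proof without either stage. We look only at the steps that fail to contract towards $p$ by the factor $1-\beta\gamma\alpha_n/2$, where $\beta$ is the modulus of strong monotonicity of $f$. Such a failure yields one inequality, (7) below, which forces these steps to land arbitrarily close to $p$. All other steps contract, and convergence follows. The hypotheses are those of [8], with some removed and with two tacit requirements made explicit (Remark 1). Section 4 shows that the statement is false without these two.

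Several ingredients are not new. The idea of examining indices where the error fails to decrease, and the direct expansion of the step (2), come from Maingé [10,11], whose argument is the closest to ours. Lemma 1 is the classical Minty and Banach argument. Lemma 2 reproves the usual extragradient estimate [3,5,8], and passes to the limit through the second subproblem, as in [16], for example. The last lines of the proof of Theorem 1 are the usual proof of Xu's lemma [17]. Our contribution is the choice of indices for which one inequality does all the remaining work.

## 2. Preliminaries

For a bifunction $g$, write
$$\partial_2g(x,y)=\{u\in H: g(x,z)\ge g(x,y)+\langle u,z-y\rangle\ \text{ for all } z\in H\}.$$
Suppose that $\varphi:H\to\mathbb R$ is convex, $\lambda>0$, and $z$ minimizes $\varphi+\frac1{2\lambda}\|\cdot-w\|^2$ over a convex set $E$. Comparing $z$ with $z+t(q-z)$ and letting $t\downarrow0$ gives
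$$\lambda\big(\varphi(q)-\varphi(z)\big)\ge\langle w-z,q-z\rangle\qquad\text{for all } q\in E. \tag{3}$$

We work under the following assumptions, in which $\beta,L,M,\ell$ are positive constants.

**Conditions I**

1. $f(x,y)+f(y,x)\le-\beta\|x-y\|^2$ for all $x,y\in H$.
2. For $x,x'\in C$, the set $\partial_2f(x,x)$ is nonempty, and $\|v-v'\|\le L\|x-x'\|$ whenever $v\in\partial_2f(x,x)$ and $v'\in\partial_2f(x',x')$.
3. $\|v\|\le M(1+\|x\|)$ for all $x\in H$ and $v\in\partial_2f(x,x)$. This is automatic if item 2 holds on $H$.

**Conditions II** (for each $g=g_i$)

1. $g(x,\cdot)$ is convex and lower semicontinuous on $H$ for each $x\in C$.
2. $g(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for each $y\in C$.
3. $g(x,q)\le0$ for all $x\in C$ and $q\in SEP(g,C)$.
4. $g(x,z)-g(x,y)-g(y,z)\le\ell\,(\|x-y\|^2+\|y-z\|^2)$ for all $x,y,z\in H$.

For all $x,x'\in H$, $v\in\partial_2f(x,x)$ and $v'\in\partial_2f(x',x')$, Condition I(1) gives
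$$\langle v-v',x-x'\rangle\ge-f(x,x')-f(x',x)\ge\beta\|x-x'\|^2. \tag{4}$$

The existence of the solution is taken for granted in [8]. We include a proof for completeness.

**Lemma 1.** *Assume Conditions I and II and $\Omega\ne\emptyset$. Then (1) has exactly one solution $p$, and there is $v^*\in\partial_2f(p,p)$ such that*
$$\langle v^*,q-p\rangle\ge0\qquad\text{for all } q\in\Omega. \tag{5}$$

**Proof.** The set $S=\{q\in C: g_i(y,q)\le0\text{ for all }y\in C,\ i\in I\}$ is closed and convex by II(1), and contains $\Omega$ by II(3). Conversely, let $q\in S$, $y\in C$ and $q_t=(1-t)q+ty$ with $0<t<1$. Then
$$0=g_i(q_t,q_t)\le(1-t)g_i(q_t,q)+t\,g_i(q_t,y)\le t\,g_i(q_t,y),$$
so $g_i(q,y)\ge0$ by II(2). Hence $\Omega=S$ is closed and convex.

By I(2), $\partial_2f(x,x)$ is a single point $Fx$ for $x\in C$, and we may assume $L>\beta$. By (4), the map $x\mapsto P_\Omega(x-\beta L^{-2}Fx)$ is a contraction of $\Omega$ with constant $\sqrt{1-\beta^2/L^2}$, where $P_\Omega$ is the metric projection. Its fixed point $p$ satisfies (5) with $v^*=Fp$. Thus $f(p,q)\ge\langle v^*,q-p\rangle\ge0$ on $\Omega$. Any solution $p'$ satisfies $0\le f(p,p')+f(p',p)\le-\beta\|p-p'\|^2$, so $p'=p$. □

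## 3. Main Results

We first recall the algorithm of [8].

**The MISE Algorithm**

*Initialization.* Take $x_0,x_1\in H$, numbers $\theta,\gamma,\lambda_1^i>0$ and $\mu\in(0,1)$, and weights $\eta_n^i\ge\eta>0$ with $\sum_{i\in I}\eta_n^i=1$. Take $\alpha_n\in(0,1)$ and $\varepsilon_n>0$ such that
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\varepsilon_n/\alpha_n\to0.$$

*Step 1.* Put $w_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\theta,\varepsilon_n/\|x_n-x_{n-1}\|\}$, or $\theta_n=\theta$ if $x_n=x_{n-1}$.

*Step 2.* For $i\in I$, compute
$$y_n^i=\arg\min_{y\in C}\Big\{g_i(w_n,y)+\frac1{2\lambda_n^i}\|y-w_n\|^2\Big\}.$$

*Step 3.* Choose $u_n^i\in\partial_2g_i(w_n,y_n^i)$ so that
$$H_n^i=\{x\in H:\langle w_n-\lambda_n^iu_n^i-y_n^i,\,x-y_n^i\rangle\le0\}$$
contains $C$, and compute
$$z_n^i=\arg\min_{y\in H_n^i}\Big\{g_i(y_n^i,y)+\frac1{2\lambda_n^i}\|y-w_n\|^2\Big\}.$$

*Step 4.* Put $z_n=\sum_{i\in I}\eta_n^iz_n^i$ and define $x_{n+1}$ by (2).

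*Step 5.* Put
$$D_n^i=g_i(w_n,z_n^i)-g_i(w_n,y_n^i)-g_i(y_n^i,z_n^i),\qquad r_n^i=\|w_n-y_n^i\|^2+\|y_n^i-z_n^i\|^2.$$
Let $\lambda_{n+1}^i=\min\{\lambda_n^i,\ \mu r_n^i/(2D_n^i)\}$ if $D_n^i>0$, and $\lambda_{n+1}^i=\lambda_n^i$ otherwise.

**Remark 1.** This formulation relates to the printed one in [8] as follows.

(i) The choice of $u_n^i$ is left unspecified in [8], but the proof there uses $SEP(g_i,C)\subseteq H_n^i$. Step 3 makes the standard choice that ensures this. The optimality condition of Step 2 supplies a subgradient for which $w_n-\lambda_n^iu_n^i-y_n^i$ is normal to $C$ at $y_n^i$, and this says exactly that $C\subseteq H_n^i$. See also Remark 2.

(ii) The Lipschitz condition on $\partial_2f(x,x)$ is stated on $C$ in [8], but it is applied at $z_n$, which may lie outside $C$. We keep it on $C$ and require only the weaker bound I(3) elsewhere. Even this bound is used only at the points $z_n$.

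(iii) All our other hypotheses follow from those of [8]. We do not assume $\gamma<2\beta/L^2$, joint weak continuity of $g_i$, or upper semicontinuity of $f(\cdot,y)$.

(iv) The squares in Steps 2 and 3 are missing from the printed algorithm, although its analysis uses them. Our results apply to all sequences that satisfy Steps 1–5. Such sequences exist whenever, for every $x\in H$, each $g_i(x,\cdot)$ is convex and lower semicontinuous and $\partial_2f(x,x)\neq\emptyset$.

**Lemma 2.** *Assume Conditions II, let $p\in\Omega$, and put $r_n=\sum_{i\in I}r_n^i$.*

*(a) There is $c>0$ such that $\|z_n-p\|^2+c\,r_n\le\|w_n-p\|^2$ for all large $n$.*

*(b) If $r_n\to0$ and $z_n\rightharpoonup\bar z$ along a subsequence, then $\bar z\in\Omega$.*

**Proof.** Fix $i$. By II(4), $\lambda_n^i\ge\lambda_{n+1}^i\ge\min\{\lambda_n^i,\mu/(2\ell)\}$, so $\lambda_n^i$ decreases to a positive limit. With $\kappa=(1-\mu)/2$, Step 5 therefore gives
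$$2\lambda_n^iD_n^i\le\mu\frac{\lambda_n^i}{\lambda_{n+1}^i}\,r_n^i\le(1-\kappa)r_n^i\qquad\text{for large } n.$$

Write $w,y,z,u,\lambda$ for $w_n,y_n^i,z_n^i,u_n^i,\lambda_n^i$, and let $q\in C\subseteq H_n^i$. From (3), and from $u\in\partial_2g_i(w,y)$ and $z\in H_n^i$, we get respectively
$$\begin{aligned}
\lambda\big(g_i(y,q)-g_i(y,z)\big)&\ge\langle w-z,q-z\rangle,\\
\lambda\big(g_i(w,z)-g_i(w,y)\big)&\ge\lambda\langle u,z-y\rangle\ge\langle w-y,z-y\rangle.
\end{aligned}$$
The left sides add up to $\lambda g_i(y,q)+\lambda D_n^i$, and the right sides to $\frac12(\|z-q\|^2-\|w-q\|^2+r_n^i)$. Hence, for large $n$,
$$\|z_n^i-q\|^2+\kappa r_n^i\le\|w_n-q\|^2+2\lambda_n^i\,g_i(y_n^i,q)\qquad\text{for all } q\in C. \tag{6}$$

(a) For $q=p$, the last term is nonpositive by II(3). Average with the weights $\eta_n^i$ and use the convexity of $\|\cdot\|^2$. This gives (a) with $c=\kappa\eta$.

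(b) Along the subsequence, $y_n^i-w_n$, $z_n^i-w_n$ and hence $z_n-w_n$ tend to $0$. So all these points are bounded, $y_n^i\rightharpoonup\bar z\in C$, and $\|z_n^i-q\|^2-\|w_n-q\|^2\to0$. By II(2) and (6), $g_i(\bar z,q)\ge\limsup g_i(y_n^i,q)\ge0$ for all $q\in C$ and $i\in I$. □

**Theorem 1.** *Assume Conditions I and II and $\Omega\ne\emptyset$. Then every sequence $\{x_n\}$ produced by the MISE Algorithm above converges strongly to the unique solution $p$ of (1).*

**Proof.** Take $p$ and $v^*$ from Lemma 1, and put
$$t_n=\gamma\alpha_n,\qquad s_n=\beta t_n/2,\qquad e_n=z_n-p.$$
Then $x_{n+1}-p=e_n-t_nv_n$, and I(3) gives $\|v_n\|^2\le B(1+\|e_n\|^2)$ for some constant $B$. Consider only $n$ so large that Lemma 2(a) holds and $\beta t_n\le1/2$. Let
$$K=\{n:\ \|x_{n+1}-p\|>(1-s_n)\|w_n-p\|\}.$$

**Step 1: If $K$ is infinite, then $x_{n+1}\to p$ as $n\to\infty$ in $K$.** For $n\in K$, Lemma 2(a), the definition of $K$ and (4) give, in this order,
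$$\begin{aligned}
(1-\beta t_n)\big(\|e_n\|^2+c\,r_n\big)&\le(1-s_n)^2\|w_n-p\|^2\\
&<\|e_n-t_nv_n\|^2\\
&\le(1-2\beta t_n)\|e_n\|^2-2t_n\langle v^*,e_n\rangle+Bt_n^2\big(1+\|e_n\|^2\big).
\end{aligned}$$
Rearranging and dividing by $t_n$, we obtain
$$(\beta-Bt_n)\|e_n\|^2+\frac{c\,r_n}{2t_n}\le-2\langle v^*,e_n\rangle+Bt_n. \tag{7}$$

Let $n\to\infty$ in $K$, and recall that $t_n\to0$. The left side of (7) is eventually at least $\frac\beta2\|e_n\|^2$, while the right side is at most $2\|v^*\|\|e_n\|+Bt_n$. So $e_n$ is bounded, and then (7) gives $r_n=O(t_n)\to0$. By Lemma 2(b), every weak cluster point of the bounded sequence $\{z_n\}_{n\in K}$ lies in $\Omega$. Hence $\liminf\langle v^*,e_n\rangle\ge0$ by (5). Now (7) gives $e_n\to0$, and so $x_{n+1}-p=e_n-t_nv_n\to0$.

**Step 2: The whole sequence converges.** Fix $\delta>0$ and put $a_n=\max\{\|x_n-p\|-\delta,\,0\}$. For large $n\in K$, Step 1 gives $a_{n+1}=0$. For large $n\notin K$, we have $\|w_n-x_n\|\le\varepsilon_n\le s_n\delta$, and therefore
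$$\|x_{n+1}-p\|\le(1-s_n)\|x_n-p\|+s_n\delta.$$
Thus $a_{n+1}\le(1-s_n)a_n$ for all large $n$. Since $\sum s_n=\infty$, it follows that $a_n\to0$, that is, $\limsup\|x_n-p\|\le\delta$. As $\delta$ is arbitrary, $x_n\to p$. □

**Remark 2.** Theorem 1 remains true if $u_n^i$ is only known to satisfy $\Omega\subseteq H_n^i$. Part (a) of Lemma 2 uses (6) only for $q=p$. In part (b), replace (6) as follows. With the abbreviations of that proof, let $q\in C$, $0<t<1$ and $q_t=y+t(q-y)$. Convexity, II(4) and the minimality of $y$ give
$$t\,g_i(y,q)\ge g_i(y,q_t)\ge-\frac{\|q_t-w\|^2}{2\lambda}-\ell\big(\|w-y\|^2+\|y-q_t\|^2\big)\ge-At^2-o(1)$$
along the subsequence, with $A$ independent of $n$ and $t$. Hence $g_i(\bar z,q)\ge-At$ by II(2), and we let $t\downarrow0$.

## 4. Examples

We now show that the requirements in Remark 1(i) and (ii) cannot be omitted. Both examples satisfy all the conditions printed in [8], with $\beta=L=\gamma=1$ and $\Omega=\{0\}$. In both, all $g_i$ equal one continuous monotone bifunction $g$ with $\ell=1/2$. The weights then play no role, and we drop the index $i$.

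**Example 1** (an arbitrary subgradient in Step 3)**.** Let $H=C=\mathbb R$, $\varphi(y)=\max\{|y|-1,0\}$, and
$$f(x,y)=x(y-x),\qquad g(x,y)=x(y-x)+\varphi(y)-\varphi(x).$$
Take $\lambda_1=3$, $\alpha_n=1/(n+3)$, $\varepsilon_n=\alpha_n^2$ and $x_0=x_1=1$.

Suppose that $\lambda_n=3$ and $|w_n-1|<1/2$. Then $y_n=-1$, because $(1-2w_n)/3\in[-1,0]=\partial\varphi(-1)$. Choose $u_n=w_n-1\in\partial_2g(w_n,-1)$. Since $w_n-3u_n-y_n=4-2w_n>0$, we get $H_n=(-\infty,-1]$. The objective of Step 3 decreases on this half-line, so $z_n=-1$, $D_n=0$ and $\lambda_{n+1}=3$. Moreover,
$$|w_{n+1}+1|\le\alpha_n+\varepsilon_{n+1}<1/2.$$
By symmetry, the argument repeats with the signs reversed. Hence $x_{n+1}=(-1)^n(1-\alpha_n)$, which diverges.

**Example 2** (no growth bound outside $C$)**.** Let $H=\mathbb R^2$ and $C=\{0\}$. Let $J$ be the rotation by $\pi/2$, and put
$$f(x,y)=(1+\|x\|^2)\langle x,y-x\rangle,\qquad g(x,y)=\langle Jx,y-x\rangle.$$
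Take $\lambda_1=\mu=1/2$, $\alpha_n=1/(n+1)$, $\varepsilon_n=\alpha_n^2$ and $x_0=x_1=(100,0)$.

Since $2D_n\le\|w_n-y_n\|^2+\|y_n-z_n\|^2$, the step size stays equal to $1/2$. We have $y_n=0$, and $z_n$ is the projection of $w_n$ onto
$$H_n=\{x:\langle w_n-\tfrac12Jw_n,x\rangle\le0\}\supseteq C.$$
Thus $\|z_n\|=\|w_n\|/\sqrt5$, and in particular $\|z_1\|\ge20$. If $\|z_n\|\ge10(n+1)$, then
$$\|x_{n+1}\|=\big(\alpha_n(1+\|z_n\|^2)-1\big)\|z_n\|\ge100\|z_n\|,$$
so $\|z_{n+1}\|\ge(100\|z_n\|-1)/\sqrt5\ge10(n+2)$. By induction, $\|x_n\|\to\infty$.

## 5. Conclusions

Under Conditions I and II, with $\Omega\neq\emptyset$ and the standard choice of half-spaces, strong convergence of the MISE Algorithm rests on two inequalities: (6) for the lower level and (7) for the upper level. The contraction estimate for the step (2), the a priori bound on the iterates, the asymptotic regularity argument and the subsequence lemma are all unnecessary. Inertia enters only through $\|w_n-x_n\|=o(\alpha_n)$. The conclusion holds for every $\gamma>0$, so the algorithm can be run without knowing $\beta$ or $L$.
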